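\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of local convergence for tensor recovery\\ in hierarchical tensor representations}
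\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensors of low hierarchical rank can be reconstructed from few linear measurements by a Riemannian gradient iteration. Rauhut, Schneider and Stojanac showed that this iteration converges locally at a linear rate if the measurement map has the tensor restricted isometry property (TRIP). Their proof imports curvature estimates for the low rank manifold, which rest on an analysis of its tangent space projector. In this note we give a self-contained proof by linear algebra. One telescoping identity writes the error as a tangent vector plus quadratically small tensors of low rank, and the TRIP applies to each term. We need no component tensors, gauging conditions, formula for the projector or curvature estimates, and all dimension trees are treated at once. The argument uses the TRIP of order $2\br$ rather than $3\br$, and it gives an explicit rate and radius of convergence.
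\end{abstract}

\section{Introduction}

The theory of \emph{compressed sensing} explains why sparse vectors and low rank matrices can be computed from far fewer measurements than they have entries \cite{FR,RFP}. In \emph{low rank tensor recovery} one asks the same for a tensor $\bu\in\mathbb{R}^{n_1\times\cdots\times n_d}$ that is observed through $\mathbf{b}=\cA\bu$, with $\cA$ linear. A suitable notion of rank comes from the \emph{hierarchical tensor formats} \cite{HK,Gra}, which include the Tucker format and tensor trains (TT). The tensors of a fixed rank $\br$ form a manifold, on which one may run a gradient method for the residual.

Rauhut, Schneider and Stojanac \cite[Theorem~3]{RSS} proved the following about this \emph{Riemannian gradient iteration} (RGI). Suppose that the restricted isometry constant of $\cA$ satisfies $\delta_{3\br}<1$, and that the initial guess is close enough to $\bu$ and far enough from the tensors of deficient rank. Then, for any retraction, each step reduces the error by a factor $\rho<1$. This theorem is our subject. The results of \cite{RSS} on Gaussian maps and on hard thresholding are quoted there from companion work, see \cite{RSS2}, and we do not revisit them.

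The difficulty is to show that the error is nearly tangent to the manifold at the current iterate. In \cite{RSS} this is taken from the curvature estimates of Lubich, Rohwedder, Schneider and Vandereycken \cite{LRSV}, who derive and analyse the tangent space projector of the hierarchical format. Later analyses work with an explicit description of the tangent space in one particular format: see \cite{WCCL} for matrices, \cite{CMWX} for Tucker tensors and \cite{CLX,BZ} for tensor trains, as well as \cite{BEU} for refined TT curvature bounds. Closest to this note is the work of Budzinskiy and Zamarashkin \cite[Lemma~3.1, Theorem~3.2]{BZ}. They treat tensor trains, with the TT-SVD as retraction and an exact line search, under the condition $\delta_{2\br}<(3+2\sqrt{d-1})^{-1}$. Their radius is explicit and involves either $\|\cA^*\cA\|$ or $\delta_{3\br}$.

A different and classical route is to linearise the iteration at its fixed point, see e.g.\ \cite[Section~4.6]{Bou}. This shows quickly that each $\bu$ attracts some neighbourhood. It does not relate that neighbourhood to the distance from the tensors of deficient rank, which is what the curvature estimates are needed for. We prove the theorem in the stronger form that includes this relation, and return to the weaker form afterwards.

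Our simplification is that the tangent space never has to be described. It suffices to know that the direction of a straight line of low rank tensors is tangent. A telescoping sum of column space projections produces enough such lines, and its remaining terms are both small and of low rank (Lemma~\ref{lem:split}). The theorem then follows from one chain of inequalities.

The tools we combine are known. Ordered products of such projections underlie the hierarchical singular value decomposition \cite{Gra}, and their differences appear in the TT projector of \cite{LOV}. Estimate \eqref{eq:angle} below is the usual bound for the angle between column spaces \cite{Wed}, which serves the same purpose for matrices in \cite{WCCL}. We separate the error of the retraction from that of the gradient step as in \cite{RSS}.

\section{Hierarchical tensors}

\subsection{Matricisations and multi-linear rank}

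We equip $\cH_d=\bigotimes_{i=1}^d\mathbb{R}^{n_i}$ with the Euclidean norm $\|\cdot\|$ and write $\|\cdot\|_{\mathrm{op}}$ for the spectral norm of a matrix. For $\alpha\subset D=\{1,\dots,d\}$, the \emph{matricisation} $\mathbf{V}^\alpha$ of a tensor $\bv$ has its rows indexed by the modes in $\alpha$ and its columns by the other modes. We put $\rank_\alpha\bv=\rank\mathbf{V}^\alpha$.

Fix a dimension tree, and let $\alpha_1,\dots,\alpha_p$ be those of its nodes, other than the root $D$, at which a rank is prescribed. Thus $\alpha_k=\{k\}$ and $p=d$ in the Tucker format, $\alpha_k=\{1,\dots,k\}$ and $p=d-1$ in the TT format, and $p\le 2d-2$ in general. We only use that any two nodes are nested or disjoint. We number them by nondecreasing cardinality, so that
\begin{equation}\label{eq:order}
\alpha_i\subset\alpha_j\quad\text{or}\quad\alpha_i\cap\alpha_j=\emptyset\qquad\text{whenever } i\le j .
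\end{equation}

\begin{definition}
For a tuple $\br=(r_1,\dots,r_p)$ of positive integers, $\cM_{\br}$ is the set of tensors $\bv$ with $\rank_{\alpha_k}\bv=r_k$ for all $k$, and $\cM_{\le\br}$ is the set of those with $\rank_{\alpha_k}\bv\le r_k$ for all $k$. The elements of $\partial\cM_{\br}:=\cM_{\le\br}\setminus\cM_{\br}$ are the \emph{singular points}.
\end{definition}

Upper bounds on matrix ranks are preserved under limits, so $\cM_{\le\br}$ and $\partial\cM_{\br}$ are closed. A linear combination of two elements of $\cM_{\le\br}$ lies in $\cM_{\le2\br}$.

A square matrix $\bG$ of suitable size \emph{acts on the modes} $\beta\subset D$ by $\mathbf{V}^\beta\mapsto\bG\mathbf{V}^\beta$, and we denote the resulting tensor by $\bG\bv$. Then
\begin{equation}\label{eq:rule}
\rank_\alpha(\bG\bv)\le\rank_\alpha\bv\qquad\text{if }\beta\subset\alpha\text{ or }\beta\cap\alpha=\emptyset ,
\end{equation}
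because $\mathbf{V}^\alpha$ is multiplied by a matrix, from the left in the first case and from the right in the second.

\subsection{The manifold of tensors of fixed rank}

If $\cM_{\br}$ is not empty, it is a smooth embedded submanifold of $\cH_d$ \cite{KL,HRS,UV}. This is presupposed in the definition of the RGI. All that our proof takes from it is that the velocities at $\bx$ of smooth curves in $\cM_{\br}$ form a linear space, the \emph{tangent space} $\cT_{\bx}$. We write $P_{\bx}$ for the orthogonal projection onto $\cT_{\bx}$. The following facts are familiar, cf.\ \cite{RSS,BEU}, and follow directly from the definitions.

\begin{proposition}\label{prop:basic}
Let $\bx\in\cM_{\br}$. Then
\begin{itemize}
\item[(a)] $\cT_{\bx}\subset\cM_{\le2\br}$;
\item[(b)] if $\bx+t\bz\in\cM_{\le\br}$ for all $t\in\mathbb{R}$, then $\bz\in\cT_{\bx}$, and in particular $\bx\in\cT_{\bx}$;
\item[(c)] the nonzero singular values of each $\mathbf{X}^{\alpha_k}$ are at least $\dist(\bx,\partial\cM_{\br})$.
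\end{itemize}
\end{proposition}

\begin{proof}
(a) A velocity is a limit of difference quotients, and these lie in the closed set $\cM_{\le2\br}$.

(b) For small $|t|$ the line misses the closed set $\partial\cM_{\br}$, so it is a curve in $\cM_{\br}$.

(c) Delete one term from the singular value decomposition of $\mathbf{X}^{\alpha_k}$. This can be done by a projection acting on the modes $\alpha_k$, and equally by one acting on $D\setminus\alpha_k$. For every $j$, one of these two sets is contained in $\alpha_j$ or disjoint from it. By \eqref{eq:rule} no rank increases, while $\rank_{\alpha_k}$ drops. We obtain a singular point whose distance from $\bx$ is the deleted singular value.
\end{proof}

\subsection{A telescoping identity}

The next lemma takes the place of the curvature estimates. The two tensors in it need not be close to each other.

\begin{lemma}\label{lem:split}
Let $\bx,\bu\in\cM_{\br}$, $\be=\bu-\bx$ and $\sigma=\dist(\bu,\partial\cM_{\br})$. Then
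\[
\be=\bet+\bw_1+\dots+\bw_p\quad\text{with}\quad
\bet\in\cT_{\bx},\quad \bw_k\in\cM_{\le2\br},\quad \|\bw_k\|\le\|\be\|^2/\sigma .
\]
\end{lemma}

\begin{proof}
Let $\bQ_k$ and $\mathbf{S}_k$ be the orthogonal projections onto the column spaces of $\mathbf{X}^{\alpha_k}$ and $\mathbf{U}^{\alpha_k}$, both acting on the modes $\alpha_k$. Put
\[
\bG_k=(\bI-\bQ_k)\mathbf{S}_k,\qquad \Pi_k=\bQ_1\cdots\bQ_k,\qquad \Pi_0=\bI .
\]
From $\bQ_k\bx=\bx$ and $\mathbf{S}_k\bu=\bu$ we get $(\bI-\bQ_k)\be=\bG_k\bu=\bG_k\bx+\bG_k\be$. Applying the telescoping sum $\bI=\Pi_p+\sum_{k}\Pi_{k-1}(\bI-\bQ_k)$ to $\be$ therefore yields
\begin{equation}\label{eq:identity}
\be=\underbrace{\Pi_p\be+\sum_{k=1}^p\Pi_{k-1}\bG_k\bx}_{=:\bet}
\;+\;\sum_{k=1}^p\underbrace{\Pi_{k-1}\bG_k\be}_{=:\bw_k}.
\end{equation}

For the norms, write $\mathbf{S}_k=\mathbf{U}^{\alpha_k}(\mathbf{U}^{\alpha_k})^+$ with the pseudoinverse. Since $(\bI-\bQ_k)\mathbf{X}^{\alpha_k}=0$, Proposition~\ref{prop:basic}(c) for $\bu$ gives
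\begin{equation}\label{eq:angle}
\|\bG_k\|_{\mathrm{op}}=\big\|(\bI-\bQ_k)\,\mathbf{E}^{\alpha_k}(\mathbf{U}^{\alpha_k})^+\big\|_{\mathrm{op}}\le\|\be\|/\sigma ,
\end{equation}
and hence $\|\bw_k\|\le\|\be\|^2/\sigma$.

For the ranks, consider a tensor $\bQ_1\cdots\bQ_{k-1}\bG\bv$, where $\bG$ is any matrix acting on the modes $\alpha_k$. By \eqref{eq:order} and \eqref{eq:rule}, a factor acting on $\alpha_i$ cannot raise $\rank_{\alpha_j}$ if $i\le j$. So for $j\ge k$ the rank at $\alpha_j$ is at most that of $\bv$. For $j<k$ it is at most $r_j$, because $\bQ_j$ enforces this bound and the factors to its left preserve it. The latter reason also shows that $\Pi_p$ maps $\cH_d$ into $\cM_{\le\br}$. It follows that $\bw_k\in\cM_{\le2\br}$, and that the lines
\[
\bx+t\,\Pi_{k-1}\bG_k\bx=\Pi_{k-1}(\bI+t\bG_k)\bx,\qquad
\bx+t\,\Pi_p\be=\Pi_p(\bx+t\be)
\]
lie in $\cM_{\le\br}$. By Proposition~\ref{prop:basic}(b), every summand of $\bet$ is tangent.
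\end{proof}

\section{Recovery of hierarchical tensors}

\subsection{The Riemannian gradient iteration}

Let $\cA:\cH_d\to\mathbb{R}^m$ be linear and $\mathbf{b}=\cA\bu$. A \emph{retraction} assigns to $\bx\in\cM_{\br}$ and to small $\bxi\in\cT_{\bx}$ a point $R(\bx,\bxi)\in\cM_{\br}$ that equals $\bx+\bxi+\mathcal{O}(\|\bxi\|^2)$, locally uniformly in $\bx$. Thus for $\bu\in\cM_{\br}$ there is a constant $C$ such that, for all small $\varepsilon$,
\begin{equation}\label{eq:retract}
\|R(\bx,\bxi)-\bx-\bxi\|\le C\|\bxi\|^2\qquad\text{if }\|\bx-\bu\|\le\varepsilon\text{ and }\|\bxi\|\le2\varepsilon .
\end{equation}
This quadratic bound is part of the definition in \cite{RSS}. For a $C^2$ retraction in the usual sense \cite{Bou} it is Taylor's formula.

Starting from $\bu^0\in\cM_{\br}$, the RGI forms $\mathbf{y}^{n+1}=\bu^n+\cA^*(\mathbf{b}-\cA\bu^n)$ and then $\bu^{n+1}=R(\bu^n,P_{\bu^n}\mathbf{y}^{n+1}-\bu^n)$. Since $P_{\bu^n}\bu^n=\bu^n$, this reads
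\begin{equation}\label{eq:rgi}
\bu^{n+1}=R\big(\bu^n,\;P_{\bu^n}\cA^*\cA(\bu-\bu^n)\big).
\end{equation}

\subsection{The restricted isometry property on tangent spaces}

\begin{definition}
The \emph{restricted isometry constant} $\delta_{\bs}$ of $\cA$ is the least $\delta\ge0$ with
\[
(1-\delta)\|\bv\|^2\le\|\cA\bv\|^2\le(1+\delta)\|\bv\|^2\qquad\text{for all }\bv\in\cM_{\le\bs}.
\]
\end{definition}

In \cite{RSS} the inequality is written for $\cM_{\bs}$ and applied on $\cM_{\le\bs}$; we follow the way it is applied. Clearly $\delta_{2\br}\le\delta_{3\br}$.

Suppose that $\delta_{2\br}\le\delta<1$ and $\bx\in\cM_{\br}$. We have the two standard bounds
\begin{align}
\|P_{\bx}\cA^*\cA\bet-\bet\|&\le\delta\|\bet\| &&\text{for }\bet\in\cT_{\bx},\label{eq:trip1}\\
\|P_{\bx}\cA^*\cA\bv\|&\le2\|\bv\| &&\text{for }\bv\in\cM_{\le2\br}.\label{eq:trip2}
\end{align}
Indeed, on $\cT_{\bx}\subset\cM_{\le2\br}$ the operator $P_{\bx}\cA^*\cA$ is symmetric with quadratic form $\|\cA\bet\|^2$, so its eigenvalues lie in $[1-\delta,1+\delta]$. This is \eqref{eq:trip1}. For \eqref{eq:trip2}, the tangent vector $\bz=P_{\bx}\cA^*\cA\bv$ satisfies $\|\bz\|^2=\langle\cA\bz,\cA\bv\rangle\le(1+\delta)\|\bz\|\|\bv\|$.

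\subsection{Convergence result}

We can now prove \cite[Theorem~3]{RSS}, with $2\br$ in place of $3\br$ and with the smallness condition spelled out.

\begin{theorem}[Local convergence]\label{thm:local}
Let $\mathbf{b}=\cA\bu$ with $\bu\in\cM_{\le\br}$, and assume $\delta_{2\br}\le\delta<1$. Let $\bu^0\in\cM_{\br}$ satisfy
\[
\|\bu-\bu^0\|\le\varepsilon<\Delta:=\dist(\bu^0,\partial\cM_{\br}),
\]
and let $R$ be a retraction. Suppose that $\varepsilon$ is so small that \eqref{eq:retract} holds and
\[
\rho:=\delta+4\varepsilon\Big(C+\frac{p}{\Delta-\varepsilon}\Big)<1 .
\]
Then all iterates \eqref{eq:rgi} are defined, lie in $\cM_{\br}$ and satisfy
\[
\|\bu^{n+1}-\bu\|\le\rho\,\|\bu^n-\bu\| .
\]
\end{theorem}

\begin{proof}
We have $\sigma:=\dist(\bu,\partial\cM_{\br})\ge\Delta-\varepsilon>0$, so $\bu\in\cM_{\br}$. Assume inductively that $\bx=\bu^n$ lies in $\cM_{\br}$ and that $\be=\bu-\bx$ has norm at most $\varepsilon$. By \eqref{eq:trip2} the step $\bxi=P_{\bx}\cA^*\cA\be$ has norm at most $2\|\be\|$. Hence $\bu^{n+1}=R(\bx,\bxi)\in\cM_{\br}$ is defined and \eqref{eq:retract} applies. Split $\be$ as in Lemma~\ref{lem:split}, and use \eqref{eq:trip1} for $\bet$ and \eqref{eq:trip2} for each $\bw_k$. Since $\|\bet\|\le\|\be\|+\sum_k\|\bw_k\|$, we obtain
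\begin{align*}
\|\bu^{n+1}-\bu\|
&\le\|P_{\bx}\cA^*\cA\be-\be\|+C\|\bxi\|^2\\
&\le\delta\|\bet\|+3\sum_{k=1}^p\|\bw_k\|+4C\|\be\|^2\\
&\le\delta\|\be\|+4\Big(C+\frac{p}{\sigma}\Big)\|\be\|^2\;\le\;\rho\,\|\be\| .
\end{align*}
In particular $\|\bu^{n+1}-\bu\|\le\varepsilon$, which completes the induction.
\end{proof}

For a fixed $\bu\in\cM_{\br}$ we have $\Delta\ge\sigma-\varepsilon$. The hypotheses therefore hold for every $\delta<1$ once $\varepsilon$ is small, and $\rho\to\delta$ as $\varepsilon\to0$. This limit cannot be lowered: if $\cA$ is $\sqrt{1-\delta}$ times an isometry, then $\|\bxi\|\le(1-\delta)\|\be\|$ and so $\|\bxi-\be\|\ge\delta\|\be\|$. The measurement map enters $\rho$ only through $\delta$, because the remainders $\bw_k$ are themselves of low rank.

The assumption on the retraction can be relaxed. If $R$ is merely $C^1$, with $R(\bx,0)=\bx$ and $D_{\bxi}R(\bx,0)$ the identity, the mean value theorem bounds the left side of \eqref{eq:retract} by $\omega(\varepsilon)\|\bxi\|$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. The same proof then works with $2\omega(\varepsilon)$ in place of $4C\varepsilon$.

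Finally, if one is content with a neighbourhood of unspecified size, Lemma~\ref{lem:split} can be traded for calculus. Near $\bu$ the manifold is a smooth graph over $\cT_{\bu}$. As $\bx\to\bu$ in $\cM_{\br}$ we thus have $P_{\bx}\to P_{\bu}$ and $\be=P_{\bu}\be+o(\|\be\|)$, so that
\[
R(\bx,P_{\bx}\cA^*\cA\be)-\bu=(P_{\bu}\cA^*\cA-\bI)P_{\bu}\be+o(\|\be\|).
\]
By \eqref{eq:trip1} the right side has norm at most $(\delta+o(1))\|\be\|$. This is the classical linearisation mentioned in the introduction, written in the ambient norm so that no Hessian or geodesic distance is needed, and we claim no novelty for its principle. It leaves open how the $o(1)$ term depends on $\bu$, on $\cA$ and on the format.

\section{Concluding remarks}

We have derived the local convergence of the Riemannian gradient iteration from the identity \eqref{eq:identity} and the TRIP of order $2\br$. The only property of the tensor format that entered is that its nodes are nested or disjoint. A curvature estimate is now a by-product of the proof, since Lemma~\ref{lem:split} gives
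\[
\|(\bI-P_{\bx})(\bu-\bx)\|\le\frac{p\,\|\bu-\bx\|^2}{\dist(\bu,\partial\cM_{\br})}\qquad\text{for all }\bx,\bu\in\cM_{\br}
\]
and for every dimension tree.

Some questions lie beyond this argument. Like the theorem in \cite{RSS}, ours is local and does not say how to find $\bu^0$. Its hypotheses force $\bu$ to have rank exactly $\br$, so overestimated ranks are not covered. Tensor completion is not covered either, because sampling a proper subset of the entries violates the TRIP. For tensor trains this case is treated in \cite{BZ,CLX}, and it would be interesting to see whether \eqref{eq:identity} helps to carry those results over to general trees.

\end{document}
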